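# How Many Patterns Does a Symmetric Knapsack Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-phase Branch & Cut scheme of Heintzmann, Bendotti and Rottner for the Symmetric-weight Chain Precedence Knapsack problem (SCPKP) first builds a pool of patterns without using the item values. Each pattern stands for a whole orbit of inequalities. We determine how large such a pool must be, in the worst case, for the root relaxation to have gap at most $1+\varepsilon$ when arbitrary coefficients are allowed. With $n$ items, small $\varepsilon$ and $n$ exponentially large in $1/\varepsilon$, the answer is
$$n^{2^{\Theta(1/\varepsilon)}}.$$
The lower bound holds for unit weights and 0-1 values. The upper bound is constructive and holds whenever every item can be selected. It uses integer coefficients, which cannot be avoided. We also prove that separating the 0-1 pattern inequalities is strongly NP-complete for three groups, and polynomial for two.

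**Keywords:** Polyhedral symmetry · Precedence constraints · Integrality gap · Lower bounds.

Take $I\ge2$ groups, each a chain of $J\ge2$ items, and let $n=IJ$. Item $(i,j)$ has a real value $v_{ij}$ and a weight $w_j\ge0$ common to all groups. The (SCPKP) asks for a prefix of each chain, so that the total weight is at most a capacity $C$ and the total value is maximum.

Heintzmann, Bendotti and Rottner [7] introduced this problem in connection with hydroelectric scheduling. Permuting the groups preserves feasibility, so valid inequalities come in orbits. They encode each orbit of 0-1 inequalities by a *pattern*, and separate a given pattern by a matching computation. Suspecting that separation over all patterns is NP-hard, they generate a pool of patterns in advance and separate only this pool. They propose integer coefficients as a next step.

In this paper, the limits of this approach are established, assuming as in [7] that each item belongs to some feasible solution. The suspected hardness is proved for $I=3$. The main contribution concerns the pool. For small $\varepsilon$ and $m\ge2^{1/\varepsilon}$, a gap of $1+\varepsilon$ on the unit-weight instance with $I=J=C=m$ requires $m^{2^{\Omega(1/\varepsilon)}}$ orbits, whatever their coefficients. Conversely, $n^{2^{O(1/\varepsilon)}}$ orbits suffice on every instance. A polynomial pool thus reaches any fixed accuracy, but its degree must be exponential in $1/\varepsilon$. These bounds concern the relaxation before branching, and pools chosen independently of the values.

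In Section 1 pools are defined and related results are reviewed. In Section 2 the separation problem is settled. In Section 3 the lower bound is proved. In Section 4 a first phase matching this bound is described. Auxiliary notation is local to each section.

## 1 Pools of patterns

Let $W_j=w_1+\dots+w_j$, with $W_0=0$. A *level vector* $y\in\{0,\dots,J\}^I$ selects the first $y_i$ items of group $i$. It is feasible if $\sum_iW_{y_i}\le C$. Its incidence matrix is denoted $\chi(y)$, and $P$ is the convex hull of the feasible incidence matrices. The linear relaxation is
$$P_{LP}=\Big\{x:\ 1\ge x_{i1}\ge\dots\ge x_{iJ}\ge0\ \ \forall i,\quad \sum_{i,j}w_jx_{ij}\le C\Big\}.$$
Weights and capacity are rational. Condition (fd) of [7], namely $W_J\le C$, is assumed throughout.

**Definition 1 (Weighted pattern)** A weighted pattern is a matrix $v\in\mathbb R^{I\times J}$, considered up to row permutations. Its rank is $\operatorname{rank}(v)=\max_{x\in P}v\cdot x$. Its inequalities are
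$$\sum_{i,j}v_{\pi(i)j}\,x_{ij}\le\operatorname{rank}(v)\qquad\text{for all permutations }\pi.$$
When $v$ is a 0-1 matrix, these are the *pattern inequalities* of [7].

**Definition 2 (Pool and gap)** A pool $\mathcal P$ is a finite set of weighted patterns. The polytope $Q(\mathcal P)$ is obtained by adding all their inequalities to $P_{LP}$. The gap of $\mathcal P$ is the least $\rho\ge1$ such that $v\cdot x\le\rho\operatorname{rank}(v)$ for all $v\in\mathbb R^{I\times J}$ and $x\in Q(\mathcal P)$.

### 1.1 Related knapsack results

**Approximate formulations.** For fixed $\varepsilon$, the knapsack polytope has a $(1+\varepsilon)$-approximate extended formulation of polynomial size [1]. In the original variables, small coefficients can leave a gap close to 2 [2]. The closest lower bound to ours is due to Faenza and Sanità [5], who show that superpolynomially many inequalities can be necessary.

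We use their strategy, which is to exhibit many points far from the polytope whose pairwise midpoints lie inside it. However, their points are permutations of one another and are all cut off by a single orbit. For pools, the midpoint property has to survive permutations.

**Extension complexity.** Knapsack polytopes can have superpolynomial extension complexity [10]. Bounds of that kind cannot yield our result, since dynamic programming gives our unit-weight instances a compact exact extended formulation.

**Symmetric norms.** Chakrabarty and Swamy [3] approximate any monotone symmetric norm by polynomially many ordered norms. This is a one-column analogue of a pool. Section 4 borrows their geometrically growing blocks, along with the classical distinction between large and small values [8].

**Separation.** For the ordinary knapsack problem, separation is NP-hard for cover inequalities [9] and for several related families [4]. Section 2 deals with instances that have only polynomially many feasible solutions.

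### 1.2 First properties

The *profiles* of a matrix $v$ are the functions $f_i(j)=\sum_{l\le j}v_{il}$, with $f_i(0)=0$. We write $f(y)=\sum_if_i(y_i)=v\cdot\chi(y)$. With $x_{i,J+1}=0$,
$$v\cdot x=\sum_{i,j}(x_{ij}-x_{i,j+1})f_i(j).\tag{1}$$
Hence raising the profiles cannot decrease $v\cdot x$ on $P_{LP}$.

The phenomenon found in [2] also occurs here, which is the reason for allowing general coefficients.

**Property 1** The pool of all 0-1 patterns can have gap at least $2-o(1)$ as $I\to\infty$, even when $J=2$.

*Proof.* For $k\ge3$, let $I=k^2+1$, $C=k^3$, $W_1=1$ and $W_2=k^3-k$. The point $x=(1-2/k)\chi(2,1,\dots,1)$ is in $P_{LP}$. Consider a 0-1 matrix with $s$ ones among the items $(i,1)$, $i\ge2$. If $s\le k$, all its ones in the support of $x$ can be selected together. If $s>k$, its rank is at least $s\ge(1-2/k)(s+2)$. So $x$ satisfies every pattern inequality.

Give value $k^2$ to item $(1,2)$, value 1 to the items $(i,1)$ with $i\ge2$, and value 0 to the others. The optimum is $k^2+k$, while $x$ has value $2k^2-4k$. ∎

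## 2 Separation of pattern inequalities

**Theorem 1** Deciding whether a rational point of $P_{LP}$ violates a 0-1 pattern inequality is polynomial for $I=2$. It is strongly NP-complete for $I=3$, even with positive integer weights.

For $I=3$, the polytope $P$ has at most $(J+1)^3$ vertices, so separation over $P$ is polynomial. The hardness comes from restricting the coefficients.

*Proof.* Let $I=2$. Take the bounds, the chain constraints, and the pattern inequalities $x_{1j}+x_{2j'}\le1$ for $W_j+W_{j'}>C$. Their integer solutions are exactly the feasible solutions. Complementing the second row turns them into bounds and difference constraints. By total unimodularity they describe $P$, so it suffices to test them.

Let $I=3$. The rank is computable by enumeration, so the problem is in NP. We reduce from positive one-in-three 3SAT [6, problem LO4]. There are variables $1,\dots,N$ and clauses $1,\dots,N'$. Clause $c$ has distinct variables $u(c,1),u(c,2),u(c,3)$, exactly one of which must be true. Put $u(c,0)=0$.

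*Positions.* Let $G=2(N'+1)(N+2)$. Groups 1, 2 and 3 respectively *own* the positions
$$\alpha_c=c(N+2),\qquad \beta_u=u+1\quad(0\le u\le N),\qquad \gamma_{cr}=G-\alpha_c-\beta_{u(c,r)}\quad(0\le r\le3).$$
These are distinct integers strictly between 0 and $G$. Suppose each group picks either 0 or a position it owns, and the sum is $G$. The first two picks sum to less than $G/2$, so the third is some $\gamma_{cr}$. Division by $N+2$ then shows that the triple is
$$(\alpha_c,\ \beta_{u(c,r)},\ \gamma_{cr}).\tag{2}$$

*Weights.* The common chain is built by scanning all positions $z$ in increasing order. For each $z$, append a *run* of $3G+1$ items. Its first item brings the cumulative weight to $10z+3-r$ if $z=\gamma_{cr}$ with $r\ge1$, and to $10z$ otherwise. Its other items have weight 0. Then append *extra* items:

- three of weight 1 if $z=\alpha_c$;
- one of weight 1 if $z=\beta_u$ with $u\ge1$;
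- one of weight 3 if $z=\beta_0$.

Let $[z,e]$ be the level reached after the run of $z$ and $e$ extra items. Set $C=10G+3$. To each $(c,r)$, with $u=u(c,r)$, associate a pair of level vectors of weight $C$:
$$([\alpha_c,r],[\beta_u,0],[\gamma_{cr},0]),\quad([\alpha_c,r-1],[\beta_u,1],[\gamma_{cr},0])\qquad\text{if }r\ge1,$$
$$([\alpha_c,3],[\beta_0,0],[\gamma_{c0},0]),\quad([\alpha_c,0],[\beta_0,1],[\gamma_{c0},0])\qquad\text{if }r=0.$$
Let $\mathcal T$ be the set of all these vectors, and let $y^*=([\alpha_1,3],[\beta_0,1],[\gamma_{10},0])$.

The final instance has weights $(3J+2)w_j+1$ and capacity $C'=(3J+2)C+3J+1$. It has the same feasible vectors, so feasibility can be checked with the original weights. Each feasible vector now leaves at least one unit of capacity unused.

*The point.* With $\delta=1/(3J|\mathcal T|+3C')$, let
$$\tilde x=\frac{1-\delta}{|\mathcal T|}\sum_{y\in\mathcal T}\chi(y)+\delta\chi(y^*).$$
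Its weight is at most $C'-1+3C'\delta\le C'$, so $\tilde x\in P_{LP}$. All numerators and denominators are polynomially bounded.

If a pattern inequality is not tight at some $y\in\mathcal T$, its slack at $\tilde x$ is at least $(1-\delta)/|\mathcal T|-3J\delta\ge0$. So it is violated by $\tilde x$ exactly when it is tight on $\mathcal T$ and violated by $\chi(y^*)$.

*From an inequality to an assignment.* Given such an inequality, let $\xi_u\in\{0,1\}$ be the coefficient, in row 2, of the extra item of $\beta_u$. For $r\ge1$, tightness on the pair $(c,r)$ shows that the $r$-th extra item of $\alpha_c$ has coefficient $\xi_{u(c,r)}$ in row 1. Tightness on the pair $(c,0)$ then gives $\sum_{r=1}^3\xi_{u(c,r)}=\xi_0$. Violation at $y^*$ gives $\xi_0=1$. Hence $\xi$ is a valid assignment.

*From an assignment to an inequality.* Given a valid assignment $\xi$, put $\xi_0=1$ and prescribe
$$f_1([\alpha_c,e])=3\alpha_c+\sum_{r=1}^e\xi_{u(c,r)},\qquad f_2([\beta_u,e])=3\beta_u+e\xi_u,$$
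$$f_3([\gamma_{c0},0])=3\gamma_{c0},\qquad f_3([\gamma_{cr},0])=3\gamma_{cr}+\sum_{r'=r+1}^3\xi_{u(c,r')}\quad(r\ge1).$$
The values prescribed at position $z$ lie in $\{3z,3z+1\}$. The runs are therefore long enough to realize them by a 0-1 matrix whose row $i$ is supported on the runs and extra items of positions owned by $i$. This matrix has value $3G+1$ on $\mathcal T$ and $3G+2$ at $y^*$.

It remains to bound its rank. For a feasible $y$, let $z_i$ be the last position owned by $i$ whose run is entered by $y_i$, or 0 if there is none. Then $\sum z_i\le G$. If $\sum z_i<G$, then $f(y)\le3(G-1)+3$. Otherwise the positions have the form (2). Complete the three runs, and drop all items attached to later positions. This preserves feasibility and loses no value. The resulting vector is componentwise at most one of the two vectors of the pair $(c,r)$. Thus the rank is $3G+1$, and $\tilde x$ is cut off. ∎

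## 3 A lower bound on the pool size

Let $U_m$ be the instance with $I=J=C=m$ and all weights equal to 1.

**Theorem 2** There are constants $\kappa,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $m\ge2^{1/\varepsilon}$. For every pool $\mathcal P$ for $U_m$ with
$$|\mathcal P|\le m^{2^{\kappa/\varepsilon}},$$
there are a 0-1 matrix $v$ and a point $x\in Q(\mathcal P)$ with $v\cdot x>(1+\varepsilon)\operatorname{rank}(v)$.

The construction uses $K=\Theta(1/\varepsilon)$ scales of weight. A group can store one bit per scale, which gives exponentially many kinds of groups. There are then doubly exponentially many collections of groups that no permutation brings close together. Three control groups make the midpoint of two such collections feasible, whichever scales they disagree on.

### 3.1 Load matrices

We use a standard Gilbert–Varshamov argument.

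**Property 2** For every $r\ge1$, there are at least $e^{r/8}/2$ words in $\{0,1\}^r$ with pairwise Hamming distances in $[r/4,3r/4]$.

*Proof.* Choose words greedily. By Hoeffding's inequality, each choice excludes at most a fraction $2e^{-r/8}$ of all words. ∎

Fix integers $K\ge50$ and $S\ge1$. For $1\le k\le K$, set
$$p=\lfloor e^{K/8}/4\rfloor,\qquad t=Sp,\qquad M=400^2,\qquad B_k=3t\,4^SM^k,\qquad \beta_k=B_k/400.$$
Let $H=10KB_K$, and assume $m\ge12H^3$.

Property 2 provides $2p$ words $\sigma^{r,0},\sigma^{r,1}\in\{0,1\}^K$, for $1\le r\le p$. With their complements, they form $4p$ words at pairwise distance at least $K/4$. It also provides a set $\mathcal C$ of at least $e^{t/8}/2$ binary words $\tau=(\tau_{sr})_{1\le s\le S,\,1\le r\le p}$ at pairwise distance at least $t/4$.

For $\tau\in\mathcal C$, the *load matrix* $A^\tau$ has $K$ columns, and rows indexed by the groups $4,\dots,m$. For each $(s,r)$, with $\sigma=\sigma^{r,\tau_{sr}}$, it contains $4^s$ copies of each of the two rows
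$$\big(4^{S-s}M^k(1+\sigma_k)\big)_{k\le K},\qquad\big(4^{S-s}M^k(2-\sigma_k)\big)_{k\le K}.$$
There are at most $B_1\le m-3$ such rows, and the remaining rows are zero. Each row is nondecreasing. Column $k$ sums to $B_k=400\beta_k$. Its entries are at most $B_k/(6t)\le2\beta_k$, since $t\ge34$.

**Property 3 (Exchanges)** Let $\tau\ne\tau'$ be in $\mathcal C$, let $A=A^\tau$, and let $A'$ be any row permutation of $A^{\tau'}$. There is a set $\mathcal K$ of at least $K/100$ columns such that, for $k\in\mathcal K$, swapping $A_{ik}$ and $A'_{ik}$ in suitable rows gives two columns with sums at most $398\beta_k$ and $404\beta_k$ respectively.

*Proof.* Divide column $k$ by $M^k$, and consider $(s,r)$ with $\tau_{sr}\ne\tau'_{sr}$. Each of the corresponding $2\cdot4^s$ rows of $A$ is at $\ell_1$-distance at least $4^{S-s}K/4$ from every row of $A'$. Indeed, a row of $A'$ with the same $s$ uses another of the $4p$ words. Any other row differs by at least $4^{S-s}/2$ in every entry. Summing over at least $t/4$ pairs $(s,r)$ gives
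$$\sum_{i,k}|A_{ik}-A'_{ik}|/M^k\ge tK4^S/8.$$

Let $d_k=\sum_i(A_{ik}-A'_{ik})^+/B_k\in[0,1]$. As the column sums agree, $\sum_kd_k\ge K/48$. Let $\mathcal K=\{k:d_k\ge1/100\}$. Then $|\mathcal K|\ge K/100$, since otherwise $\sum_kd_k<K/50$.

For $k\in\mathcal K$, swap entries with $A_{ik}>A'_{ik}$ one at a time, until the amount transferred reaches $2\beta_k$. This happens since $d_kB_k\ge4\beta_k$. Each swap transfers at most $2\beta_k$, so the final amount is in $[2\beta_k,4\beta_k]$. ∎

### 3.2 Control groups

We first work in an *auxiliary instance* with $m$ groups, unit weights, and $J=C=3H$. Let $L=3K$. Groups 1, 2 and 3 receive the following *marked* levels, where $1\le k,l\le K$, $a,b\in\{0,1\}$ and $c\in\{0,1,2\}$.

| Group | Marked level | Value |
|---|---|---|
| 1 | $X(k,a)=(1+a)H-(402+3a)\beta_k$ | $(1+a)L-2k$ |
| 2 | $Z(l,b)=bH+(4-3b)\beta_l$ | $bL+l$ |
| 3 | $cH$ | $cL+\frac1{200}\mathbf 1[c=2]$ |

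Level 0 is also marked in each of them, with value 0. For $i\le3$, let $f^\tau_i(j)$ be the largest value of a marked level not exceeding $j$. For $i\ge4$, let
$$f_i^\tau(j)=\sum_{h=1}^K\frac{A^\tau_{ih}}{B_h}\,\mathbf 1[j\ge A^\tau_{ih}].$$
All these profiles are nondecreasing and vanish at 0.

The *setting* $(k,a,b)$ puts the control groups at levels $X(k,a)$, $Z(k,b)$ and $(2-a-b)H$. It leaves the residual capacity
$$(398+3a+3b)\beta_k.\tag{3}$$

**Property 4** Every feasible $y$ of the auxiliary instance satisfies $f^\tau(y)\le9K+2/M$.

*Proof.* If the groups $i\ge4$ use capacity at most $R$, their value is at most
$$\Phi(R)=\sum_{h=1}^K\min(1,R/B_h)\le K.$$
For $R\le405\beta_k$, summing the geometric tail gives
$$\Phi(R)\le k-1+\min(1,R/B_k)+2/M.\tag{4}$$

By lowering levels, we may assume that each control group is at a marked level and earns the value attached to that level. Let $\nu$ be the sum of the coefficients of $H$ in these three levels. If $\nu\ge4$, the weight is at least $4H-405\beta_K>3H$, which is impossible. If $\nu\le2$, the total value is at most $2L+K+1/200+K\le3L$.

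Let $\nu=3$. If group 1 were at level 0, then $b=1$ and $c=2$, and the weight would exceed $3H$. So group 1 is at some $X(k,a)$, and the residual capacity is at most $405\beta_k$. Write $l=b=0$ if group 2 is at level 0.

- The case $l>k$ is infeasible, because $\beta_l\ge M\beta_k>405\beta_k$.
- If $l<k$, the control groups earn at most $3L-k-1+1/200$. By (4), the total is less than $3L$.
- If $l=k$, they earn $3L-k+\frac1{200}\mathbf 1[c=2]$. When $c=2$, we have $a=b=0$, so (3) equals $(1-1/200)B_k$. By (4), the other groups earn at most $k-\frac1{200}\mathbf 1[c=2]+2/M$.

As $3L=9K$, the result follows. ∎

Define a random level vector $Y^\tau$, not always feasible, as follows. Draw $k$ uniformly in $\{1,\dots,K\}$. Independently, draw $(a,b)$ equal to $(0,0)$ or $(1,1)$ with probability $1/200$ each, and to $(0,1)$ or $(1,0)$ with probability $99/200$ each. Use the setting $(k,a,b)$, and put each group $i\ge4$ at level $A^\tau_{ik}$.

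Given $k$, the mean of (3) is $401\beta_k\ge B_k$. The groups $i\ge4$ earn at least $k$, since the rows of $A^\tau$ are nondecreasing. The bonus $1/200$ of group 3 is earned with probability $1/200$. Hence
$$\mathbb E\sum_iY_i^\tau\le3H,\qquad \mathbb E f^\tau(Y^\tau)\ge9K+4/M.\tag{5}$$

**Property 5 (Midpoints)** Let $\tau\ne\tau'$ be in $\mathcal C$, and let $Y'$ be obtained from $Y^{\tau'}$ by any permutation of the groups $4,\dots,m$. There is a random level vector, always feasible for the auxiliary instance, whose $i$-th component has as its law the average of the laws of $Y_i^\tau$ and $Y'_i$, for every $i$.

*Proof.* Take $A$, $A'$ and $\mathcal K$ as in Property 3. Draw $k$ uniformly. If $k\in\mathcal K$, declare an *exchange* with probability $K/(100|\mathcal K|)$. Then toss a fair coin.

- In an exchange, use either the setting $(k,0,0)$ with the lighter swapped column, or the setting $(k,1,1)$ with the heavier one.
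- In all other cases, use either the setting $(k,0,1)$ with column $k$ of $A$, or the setting $(k,1,0)$ with column $k$ of $A'$.

Every outcome is feasible by (3). Given $k$, each of $a$ and $b$ is uniform, as in $Y^\tau$ and $Y'$. So groups 1 and 2 have the required laws. An exchange has overall probability $1/100$, so group 3 has the required law. Finally, given $k$, a group $i\ge4$ takes the levels $A_{ik}$ and $A'_{ik}$ with probability $1/2$ each. ∎

### 3.3 Proof of Theorem 2

*Points of $U_m$.* Let $D=\lfloor m/(3H)\rfloor\ge4H^2$, and $x^\tau=\mathbb E\,\chi(DY^\tau)$. By (5), $x^\tau\in P_{LP}$. Row $i$ of $x^\tau$ depends only on the law of $Y_i^\tau$. So Property 5 gives
$$\tfrac12(x^\tau+x')\in P\tag{6}$$
whenever $\tau\neq\tau'$ and $x'$ is a row permutation of $x^{\tau'}$ fixing rows 1, 2 and 3.

*Values in $\{0,1\}$.* The functions $F_i=B_Kf_i^\tau$ are integer-valued, and at most $H$ by Property 4. For $1\le j\le3H$, put in row $i$ of $v^\tau$ a *window* of $F_i(j)-F_i(j-1)$ consecutive ones ending at position $Dj$. All other entries are 0. The windows are disjoint, and the profile of row $i$ at $Dj$ is $F_i(j)$. Therefore $v^\tau\cdot x^\tau\ge B_K(9K+4/M)$.

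Let $y$ be feasible for $U_m$. Let $y'_i$ be the index of the last window of row $i$ met by its first $y_i$ items, or 0 if there is none. Windows have length at most $H$, so $y_i\ge(D-H)y'_i$. As $D\ge3H^2+4H$,
$$\sum_iy'_i\le\frac m{D-H}<\frac{3H(D+1)}{D-H}\le3H+1.$$
Thus $y'$ is feasible for the auxiliary instance, and $v^\tau\cdot\chi(y)\le B_Kf^\tau(y')$. Property 4 yields
$$\frac{v^\tau\cdot x^\tau}{\operatorname{rank}(v^\tau)}\ge\frac{9K+4/M}{9K+2/M}\ge1+\frac1{800000\,K}.\tag{7}$$

*One weighted pattern cuts off $x^\tau$ for at most $m^3$ words $\tau$.* Fix a representative matrix of the weighted pattern. For each $x^\tau$ that it cuts off, choose a permutation $\pi$ giving a violated inequality, and record $(\pi(1),\pi(2),\pi(3))$. Suppose $\tau\ne\tau'$ have the same record. Then a single valid inequality is violated both by $x^\tau$ and by a row permutation of $x^{\tau'}$ fixing rows 1, 2 and 3. It is violated by their midpoint, contradicting (6).

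Consequently, $Q(\mathcal P)$ contains some $x^\tau$ as soon as $|\mathcal P|<|\mathcal C|/m^3$.

*Parameters.* Take $K=\lfloor10^{-6}/\varepsilon\rfloor$ and $S=\lfloor(\log_2m)/120\rfloor$. For small $\varepsilon_0$, we have $S\ge K\ge50$. From $H=30KSp\,4^SM^K$ we obtain
$$\log_2(12H^3)\le60(K+S)\le\log_2m,$$
so the construction applies. The ratio (7) exceeds $1+\varepsilon$. Since $m\le2^{240S}$,
$$|\mathcal C|/m^3\ge e^{Sp/8}/(2m^3)>m^{p/1920-4}.$$
For $\varepsilon_0$ small enough, the exponent is at least $2^{\kappa/\varepsilon}$ with $\kappa=10^{-7}$. ∎

## 4 A first phase matching the lower bound

**Theorem 3** For every instance verifying (fd) and every $0<\varepsilon\le1$, there is a pool of $n^{2^{O(1/\varepsilon)}}$ weighted patterns with gap at most $1+\varepsilon$. Its coefficients are nonnegative integers bounded by $O(I/\varepsilon)$. The pool and its ranks can be computed from the weights and capacity in time $n^{2^{O(1/\varepsilon)}}$ times a polynomial in the input length.

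The second phase of [7] applies to this pool, since separating a weighted pattern is still an assignment problem between rows and groups.

Let $q=\lceil40/\varepsilon\rceil$ and $\eta=1/q$. Let $\Gamma$ be the set of multiples of $\eta/I$ in $[0,1]$. For functions $f=(f_i)$ on the levels, $\operatorname{opt}(f)$ denotes the maximum of $f(y)$ over feasible $y$.

Take any values $v$, and replace their profiles by their running maxima. This does not change the optimum. If the optimum is 0, then (fd) and (1) give $v\cdot x\le0$ on $P_{LP}$, and there is nothing to prove. Otherwise, scale $v$ so that the optimum is $1-\eta$, and round the new profiles up to $\Gamma$. This gives nondecreasing $\Gamma$-valued profiles $f$ that dominate those of $v$, with $f_i(0)=0$ and $\operatorname{opt}(f)\le1$.

We construct functions $g_i\ge f_i$ with $\operatorname{opt}(g)\le1+27\eta$, having few possibilities up to permutation.

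### 4.1 Construction

**Large values.** Let $h(j)$ be the $q^2$-th largest of $f_1(j),\dots,f_I(j)$, or 0 if $I<q^2$. Let $\theta(j)$ be the least multiple of $\eta^2$ that is at least $\eta$ and exceeds $h(j)$. The function $\theta$ is nondecreasing and takes at most $q^2$ values. Level $j$ is *low* if $\theta(j)=\eta$, and *high* otherwise. Level 0 is low.

Group $i$ is *special* if $f_i(j)\ge\theta(j)$ for some $j$, and *ordinary* otherwise. For a special group, $f_i$ exceeds $h$ at the last level where $\theta$ takes the value $\theta(j)$. Fewer than $q^2$ groups exceed $h$ at a given level, so there are at most $q^4$ special groups.

For a special group, let $g_i$ be $f_i$ rounded up to multiples of $\eta^5$. The total rounding error in any solution is at most $\eta$. For an ordinary group and a high level, let $g_i(j)=\theta(j)$.

**Small values.** For an ordinary group $i$ and $\lambda\ge0$, let
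$$a_i(\lambda)=\max_{j\text{ low}}\big(f_i(j)-\lambda W_j\big),\qquad A(\lambda)=\sum_{i\text{ ordinary}}a_i(\lambda).$$
Each $a_i$ is nonincreasing, with values in $[0,\eta]$. For $0\le R\le C$, let $\Psi(R)\le1$ be the best $f$-value obtained by ordinary groups at low levels within capacity $R$. Define
$$\Lambda=\{0\}\cup\{\gamma/(W_j-W_{j'}):\gamma\in\Gamma,\ W_j>W_{j'}\}.$$
This set does not depend on $f$.

**Property 6** There are $\mu_1<\dots<\mu_r$ in $\Lambda$, with $r\le q+2$ and $A(\mu_1)\le2$, such that
$$\min_k\big(A(\mu_k)+\mu_kR\big)\le\Psi(R)+2\eta\qquad\text{for all }R\in[0,C].$$

*Proof.* By duality, $\min_{\lambda\ge0}(A(\lambda)+\lambda R)$ is the value of the linear relaxation of the multiple-choice knapsack problem defining $\Psi(R)$. The minimum is attained at 0 or at a breakpoint of $A$, hence at some $\lambda\in\Lambda$. A basic optimal solution splits at most one group. Moving that group to level 0 loses at most $\eta$. Thus $A(\lambda)+\lambda R\le\Psi(R)+\eta$.

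For each $e\in\{0,\dots,q+1\}$, keep the least $\mu\in\Lambda$ with $A(\mu)\le e\eta$, if there is one. The element kept for $e=\lceil qA(\lambda)\rceil$ satisfies $\mu\le\lambda$ and $A(\mu)\le A(\lambda)+\eta$. ∎

**Types.** Number the ordinary groups $1,2,\dots$ by nonincreasing $a_i(\mu_1)$. For $s\ge0$, block $E_s$ consists of those with $2^s\le i<2^{s+1}$. For a nonempty block, let $u_s$ be the least integer power of 2 that is at least $\max(a_{2^s}(\mu_1),1/I)$. Monotonicity gives $\sum_s2^sa_{2^s}(\mu_1)\le2A(\mu_1)$, so
$$\sum_s|E_s|u_s\le2\big(2A(\mu_1)+1\big)\le10.\tag{8}$$

The *type* of $i\in E_s$ is the sequence $(\lceil qa_i(\mu_k)/u_s\rceil)_{k\le r}$. It is nonincreasing, with entries in $\{0,\dots,q\}$. So the number of types is at most $\binom{q+r}r\le T$, where $T=4^{q+1}$.

Let $\Delta_s=\lceil\eta|E_s|/T\rceil$. In block $E_s$, for each type other than the *top* type $(q,\dots,q)$, move fewer than $\Delta_s$ groups to the top type so that the number left is a multiple of $\Delta_s$. At most $T(\Delta_s-1)\le\eta|E_s|$ groups of the block are moved.

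For $i\in E_s$, let $\bar a_{ik}$ be $\eta u_s$ times entry $k$ of its final type. Then $\bar a_{ik}\ge a_i(\mu_k)$. In each block, rounding and moving each add at most $\eta|E_s|u_s$. By (8),
$$\sum_{i\text{ ordinary}}\bar a_{ik}\le A(\mu_k)+20\eta\qquad\text{for every }k.\tag{9}$$
For an ordinary group and a low level, define
$$g_i(j)=\min_k(\bar a_{ik}+\mu_kW_j)\ge f_i(j).$$

**Property 7** $\operatorname{opt}(g)\le1+27\eta$.

*Proof.* Let $y$ be feasible. Let $R$ be the weight used by ordinary groups at low levels. Let $j_1,\dots,j_d$ be the levels of the other ordinary groups, and $\Theta=\sum_l\theta(j_l)$.

By (9) and Property 6, the ordinary groups at low levels have $g$-value at most $\Psi(R)+22\eta$. Keep the special groups as in $y$, and assign all ordinary groups according to a solution attaining $\Psi(R)$. The resulting vector $z$ leaves capacity at least $\sum_lW_{j_l}$ unused, and
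$$f(z)\ge g(y)-\Theta-23\eta.$$

Now insert the levels $j_1,\dots,j_d$ one at a time. For a high level $j$, there are $q^2$ groups with $f_i(j)\ge h(j)\ge\theta(j)-\eta^2$. The current solution is feasible, so its $f$-value is at most 1. Hence one of these groups currently earns at most $\eta^2$. Move it to level $j$. The weight grows by at most $W_j$, so the solution stays feasible. The value grows by at least $\theta(j)-2\eta^2\ge(1-2\eta)\theta(j)$.

At the end,
$$1\ge f(z)+(1-2\eta)\Theta\ge(1-2\eta)\big(g(y)-23\eta\big).$$
As $\eta\le1/4$, this gives $g(y)\le1+27\eta$. ∎

### 4.2 Pattern generation

*Proof of Theorem 3.* Up to a permutation of the groups, $g$ is determined by four pieces of data.

1. The function $\theta$ and the list of rounded special profiles. These are nondecreasing step functions with $q^{O(1)}$ steps in total, giving $(J+2)^{q^{O(1)}}$ possibilities.
2. The numbers $\mu_k$, giving at most $(|\Lambda|+1)^{q+2}$ possibilities, where $|\Lambda|=O(qIJ^2)$.
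3. The sequence $(u_s)$. It is nonincreasing, and both its length and its number of possible values are at most $1+\log_2I$. This gives $O(I^2)$ possibilities.
4. The number of groups of each non-top type in each block. Each is a multiple of $\Delta_s$ not exceeding $qT\Delta_s$. This gives at most $(qT+1)^{T(1+\log_2I)}$ possibilities.

The product is $n^{2^{O(q)}}$, and the possibilities can be listed without knowing $f$.

For each listed $g$, set $\tilde g_i(0)=0$. For $j\ge1$, let $\tilde g_i(j)$ be the largest element of $\Gamma$ not exceeding $\min_{j'\ge j}g_i(j')$. Add to the pool the matrix with profiles $qI\tilde g_i$. Its entries are integers in $[0,qI]$. Its rank is computed by dynamic programming over the total value, which is at most $qI^2$.

Consider the $g$ built from $f$. The functions $f_i$ are nondecreasing and $\Gamma$-valued, so $f\le\tilde g\le g$. By (1) and Property 7, every $x\in Q(\mathcal P)$ satisfies $v\cdot x\le1+27\eta$. Since $\operatorname{rank}(v)=1-\eta$, the gap is at most $(1+27\eta)/(1-\eta)\le1+\varepsilon$. ∎

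Theorems 2 and 3 also determine the accuracy attainable with a given pool size.

**Corollary 1** There are constants $d_0,\kappa'>0$ such that the following holds for $d_0\le d\le n^{\kappa'}$. In the worst case over instances verifying (fd) with at most $n$ items, the best gap of a pool of at most $n^d$ weighted patterns is
$$1+\Theta(1/\log d).$$

*Proof.* The upper bound is Theorem 3, with $\varepsilon$ a large enough constant times $1/\log d$. For the lower bound, take $m=\lfloor\sqrt n\rfloor$, so that $n^d\le m^{3d}$, and take $\varepsilon=\kappa/\log_2(3d)$. The hypotheses of Theorem 2 hold when $d_0$ is large and $\kappa'$ is small. ∎

## 5 Perspectives

The two-phase scheme with integer coefficients reaches any fixed accuracy with a polynomial pool, which 0-1 patterns cannot do. In the worst case, the excess of the gap over 1 decreases only as the inverse logarithm of the degree of that polynomial, whatever generation procedure is used.

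The bounds are asymptotic and their constants have not been optimized. They make no prediction for instances of the size tested in [7]. Theorem 2 also does not bound the size of a Branch & Cut tree, and it does not apply to pools built from the values. One further question is how much a limited amount of branching can reduce the pool. Another is to find the constant in the exponent $\Theta(1/\varepsilon)$.

## References

1. Bienstock, D.: Approximate formulations for 0-1 knapsack sets. Oper. Res. Lett. 36, 317–320 (2008)
2. Bienstock, D., McClosky, B.: Tightening simple mixed-integer sets with guaranteed bounds. Math. Program. 133, 337–363 (2012)
3. Chakrabarty, D., Swamy, C.: Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019. arXiv:1811.05022
4. Del Pia, A., Linderoth, J., Zhu, H.: On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556
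5. Faenza, Y., Sanità, L.: On the existence of compact ε-approximated formulations for knapsack in the original space. Oper. Res. Lett. 43 (2015). arXiv:1503.04717
6. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
7. Heintzmann, A., Bendotti, P., Rottner, C.: Handling polyhedral symmetries with a dedicated Branch&Cut: application to a knapsack variant. ISCO 2024
8. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22, 463–468 (1975)
9. Klabjan, D., Nemhauser, G.L., Tovey, C.: The complexity of cover inequality separation. Oper. Res. Lett. 23, 35–40 (1998)
10. Pokutta, S., Van Vyve, M.: A note on the extension complexity of the knapsack polytope. Oper. Res. Lett. 41, 347–350 (2013)
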